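# Updating all nodes of an imprecise Markov tree: conditional and black-box quadratic lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study imprecise Markov trees, that is, credal trees under epistemic irrelevance. The algorithm of De Cooman, Hermans, Antonucci and Zaffalon updates one node in linear time, and hence all $n$ nodes in quadratic time. In a Bayesian tree, linear time suffices for all nodes together. We ask whether this gap can be closed.

For non-stationary chains without evidence, at inverse-polynomial accuracy, we locate the threshold in the number of states. If the local lower previsions can only be evaluated, then $O(n)$ evaluations suffice for two states and $\Omega(n^2)$ are needed for three. If they are given by extreme points, we give a near-linear algorithm for three states. With four states, no strongly subquadratic algorithm exists under the strong exponential time hypothesis (SETH).

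We also treat on-line recognition. Under SETH, for every $\delta>0$ there is a fixed stationary imprecise hidden Markov model whose maximal states at $n$ successive times cannot be computed in time $O(n^{2-\delta})$.

## 1. Introduction

Much of the appeal of message passing lies in the work that it shares between queries. In a Bayesian tree, one pass towards the root and one pass away from it yield the posteriors of all variables [15]. In a hidden Markov model, each new observation is absorbed in a constant number of operations.

De Cooman, Hermans, Antonucci and Zaffalon [8] brought exact message passing to *imprecise Markov trees*, whose local models are coherent lower previsions and whose graph expresses epistemic irrelevance. Their algorithm is linear in the number of nodes. However, the messages on the path from the target to the root depend on the target, so a new target calls for a new sweep. Updating every node of a chain then takes quadratic time. So does their on-line recognition procedure, if it is run on a growing text with the full history.

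Later work has extended the recursion to other queries [6, 7, 17], and has shown that inference becomes NP-hard on polytrees [13]. Benavoli, Zaffalon and Miranda [4] met the same need to propagate back to the initial time in filtering with lower previsions. None of this tells us whether the repeated sweeps are necessary, and we know of no published superlinear time bound for the task.

Can the sweeps for different targets be shared, as they are in the precise case? The table gives our answer for the $n$ marginals of a non-stationary chain without evidence, computed to inverse-polynomial accuracy.

| Local models | Two states | Three states | Four states |
|---|---|---|---|
| Black boxes (evaluations) | $O(n)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Boundedly many extreme points (time) | near-linear | near-linear | no exponent below 2, under SETH |

In Section 2 we formulate the problem. In Section 3 we consider algorithms that, like the one in [8], use the local lower previsions only by evaluating them.

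Section 4 contains our main result. We show that the marginals of a four-state chain can record how $N$ branching programs behave on $N$ inputs, although the length of the chain grows only linearly with $N$. Three known ideas enter the construction. Balaji et al. [2], following Allender et al., use a common offset to simulate subtraction in Markov decision processes; their number of states grows with the instance. Siegelmann and Sontag [16] read strings from Cantor encodings with piecewise-linear maps. Abboud et al. [1] derive quadratic lower bounds from branching programs. Our task is to fit the input, the work space and a running total into four states.

In Section 5 we show that four is the least possible number, by giving a near-linear algorithm for three states.

Section 6 turns to on-line recognition. There we allow more states, and obtain lower bounds for fixed stationary models at constant accuracy. One of them is an unconditional trade-off between time and space. The proofs are collected in the Appendix.

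## 2. Imprecise Markov trees with many targets

### 2.1. Chains and their lower previsions.

Consider a chain $X_0\to\dots\to X_n$ of variables with values in a finite set $\mathcal X$. A *gamble* is a real function on $\mathcal X$. The root has a coherent lower prevision $\underline Q_0$. For each $t\ge1$ and $x\in\mathcal X$, a credal set $\mathcal M_t(x)$ models $X_t$ given $X_{t-1}=x$. We call these sets the *rows* of the operator
$$(\underline T_th)(x):=\min_{p\in\mathcal M_t(x)}\sum_yp(y)h(y).$$
The joint model of [8, Section 4] satisfies
$$\underline P(g(X_t))=\underline Q_0(\underline T_1\cdots\underline T_t\,g).\tag{1}$$
The operators are applied in reverse order of time. The gamble $\underline T_1\cdots\underline T_tg$ is the point-wise minimum of $A_1\cdots A_tg$ over stochastic matrices whose rows lie in the corresponding credal sets. Our results on chains without evidence therefore hold under strong independence as well.

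### 2.2. The all-marginals problem.

We are given a chain, a state named $1$ and an integer $b$. The *all-marginals problem* is to approximate each of
$$y_t:=\underline P(X_t=1),\qquad t=1,\dots,n,$$
within $2^{-b}$. We distinguish two ways of presenting the chain.

In the *black-box* version, an algorithm may ask for $(\underline T_th)(x)$ or $\underline Q_0(h)$, for any gamble $h$. We count these evaluations.

In the *explicit* version, each credal set is given by at most $v$ extreme points, whose entries are fractions of $b$-bit integers. We count time on a random access machine with words of logarithmic length.

Algorithms are deterministic unless stated otherwise. For fixed $\mathcal X$, using Eq. (1) once for each $t$ takes $O(n^2)$ evaluations, or time $n^2v\operatorname{poly}(b,\log n)$. For a stationary chain the iterates $\underline T^tg$ answer all queries at once, so hard chains without evidence must be non-stationary.

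### 2.3. The hardness hypothesis.

SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. It has the following consequence [12, 18].

**OV.** For every $\delta>0$ there is a $c$ such that no algorithm decides in time $O(N^{2-\delta})$, for two given lists of $N$ vectors in $\{0,1\}^{\lceil c\log_2N\rceil}$, whether some vector in the first is orthogonal to some vector in the second.

### 2.4. Generating the queries.

In our hard chains, two states $0$ and $1$ are absorbing. We call the other states *live*. Let $0=\theta_0<\theta_1\le\dots\le\theta_N<1$. The *tail* for these numbers consists of $N$ precise steps. In its $i$th step, a live state jumps to $1$ with probability $(\theta_i-\theta_{i-1})/(1-\theta_{i-1})$, and otherwise stays where it is.

The probabilities of staying telescope. Pulling the indicator $\mathbb I_{\{1\}}$ back through the first $i$ steps of the tail therefore gives the gamble that is $0$ in state $0$, $1$ in state $1$, and $\theta_i$ in every live state.

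## 3. Local models as black boxes

With binary variables a downward pass exists, because a probability interval can serve as the message. This elementary observation is in the spirit of the 2U algorithm [9].

**Proposition 1.** *Consider an imprecise Markov tree with $n$ binary variables, and evidence with positive upper probability. The posterior lower and upper probabilities of all unobserved nodes can be computed with $O(n)$ local evaluations and arithmetic operations.*

With three states, each local model can conceal a separate piece of information for each target. Repeating the sweep is then optimal up to a constant factor.

**Theorem 2.** *Let $n\ge4$ be even and $b\ge4\log_2n+6$. Consider a randomised black-box algorithm for the all-marginals problem on three-state chains, each of whose outputs is correct with probability at least $2/3$. In the worst case it makes at least $n^2/12$ evaluations.*

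The credal sets in the proof have about $n/2$ extreme points each, so the chains have quadratic description length. For chains with short descriptions we need a different argument.

## 4. Constructing hard chains with four states

Lower transition operators are monotone and concave, which seems to leave little room for computation. The *difference* between two coordinates of a gamble is subject to neither restriction.

Let $\mathcal X=\{0,1,w,u\}$, and write $\langle m,s\rangle$ for the gamble with values $(0,1,m,m+s)$. We keep a query in $m$, and use a very small $s$ as work space.

Consider a continuous map $\varphi\colon\mathbb R\to\mathbb R$ with finitely many rational affine pieces. It is an affine map plus a linear combination of hinges $\sigma\mapsto\max\{\sigma-\tau,0\}$. Separating the hinges by sign gives $\varphi=\alpha-\beta$, where $\alpha$ and $\beta$ are concave, so that each is the minimum of its affine pieces. After adding the same affine map to both, we may assume that all their slopes and intercepts lie in $[0,L/2]$, for some integer $L\ge2$.

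Fix a scale $0<\xi\le1/2$. With an affine piece $\sigma\mapsto\kappa\sigma+\kappa'$ we associate the mass function
$$p(u)=\frac\kappa L,\qquad p(w)=1-\xi-\frac\kappa L,\qquad p(1)=\frac{\xi\kappa'}L,\qquad p(0)=\xi-\frac{\xi\kappa'}L.$$
Its expectation of $\langle m,\xi\sigma\rangle$ is $(1-\xi)m+\frac\xi L(\kappa\sigma+\kappa')$. Let row $u$ be the convex hull of the mass functions obtained from $\alpha$, and row $w$ that of those obtained from $\beta$. The resulting operator satisfies
$$\underline T_{\varphi,\xi}\langle m,\xi\sigma\rangle=\Big\langle(1-\xi)m+\frac\xi L\beta(\sigma),\ \frac\xi L\varphi(\sigma)\Big\rangle.\tag{2}$$

One step of the chain thus applies $\varphi$ to the work space, at the price of dividing its scale by $L$. The query hardly moves. We can therefore copy it into the work space again and again, each time at the original scale, and add each outcome to its low-order digits. The unwanted terms involving $\beta$ will be removed by comparing two chains.

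A *program* of length $\ell$ is a sequence of maps $\pi_r\colon\{0,\dots,4\}\times\{0,1\}\to\{0,\dots,4\}$, $r=1,\dots,\ell$. On input $a\in\{0,1\}^\ell$ it computes $q_0=0$ and $q_r=\pi_r(q_{r-1},a_r)$. It *accepts* if $q_\ell\ne0$.

**Theorem 3.** *There is an absolute constant $v_0$ with the following property. Given $N$ strings in $\{0,1\}^\ell$ and $N$ programs of length $\ell$, we can construct two explicit instances of the all-marginals problem such that:*

1. *both chains have four states and length $n=N(\ell+4)$, and $b=O(\ell+\log N)$;*
2. *every local credal set has at most $v_0$ extreme points, all strictly positive;*
3. *any solutions of the two instances determine, for each string, how many of the programs accept it.*

*Both the construction and the recovery of these counts take time $N\operatorname{poly}(\ell,\log N)$.*

By the second property, these chains satisfy the positivity assumption of the coherence theorem in [8].

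**Corollary 4.** *Restrict the explicit all-marginals problem to four-state chains whose credal sets have at most $v_0$ extreme points, all strictly positive. Let $0<\delta\le1$.*

1. *Under SETH, there is a constant $C$ such that the problem cannot be solved in time $O(n^{2-\delta})$, even when $b\le C\log_2n$.*
2. *An algorithm with running time $n^{2-\delta}\operatorname{poly}(b)$ would allow us to count the satisfying assignments of any Boolean formula $F$ on $\nu$ variables in time $2^{(1-\delta/2)\nu}\operatorname{poly}(|F|)$.*
3. *If, for some fixed $e$ and every $C$, the problem can be solved in time $O(n^2b^e/\log^Cn)$, then $\mathsf{NTIME}[2^{O(n)}]$ is not contained in non-uniform $\mathsf{NC}^1$.*

The second statement concerns arbitrary formulas, so it would remain an obstacle if SETH were false. The third shows that even saving all powers of $\log n$ would prove a circuit lower bound.

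## 5. A fast algorithm for three states

With three states there is no room for the work space. Up to translation and scaling, a gamble has only one degree of freedom, so the gambles for all targets can be kept sorted and moved back through the chain together.

For an ordering $(x,y,z)$ of the states, the corresponding *sector* consists of the gambles with $0\le h(x)\le h(y)\le h(z)\le1$. Such a gamble can be written as
$$h=c+re_\tau,\qquad e_\tau:=(0,\tau,1),\qquad r,\tau\in[0,1].$$
For two gambles in the same sector, let
$$[h,h']:=rr'(\tau'-\tau),$$
which is zero if either is constant. A list is *sorted* if $[h,h']\ge0$ whenever $h$ comes before $h'$.

Up to a sign fixed by the sector, $[h,h']$ equals $\det(1,h,h')$. Suppose that a stochastic matrix $A$ maps a sorted list into a single sector. It then multiplies all brackets by the same factor $\pm\det A$, whose absolute value is at most $1$. The list stays sorted, possibly after reversal.

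Each coordinate of $\underline T_te_\tau$ is a minimum of at most $v$ affine functions of $\tau$. We can therefore divide each sector into $O(v)$ closed intervals of $\tau$, called *pieces*, on each of which $\underline T_t$ acts as one stochastic matrix and has its image in one sector.

The algorithm keeps one sorted list per sector. For $t=n,\dots,1$, it

1. inserts the gamble $\mathbb I_{\{1\}}$ for target $t$;
2. cuts the lists at the boundaries of the pieces of $\underline T_t$;
3. attaches the appropriate matrix to each part, without visiting its elements;
4. merges the parts that arrive in the same sector.

Only the last step can be expensive, because the parts may interleave. But interleaving brings gambles closer together, and of two gambles that are close enough we need keep only one. The accounting adapts the analysis of merging by segments in [10, 11], with determinants in the role of distances.

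**Theorem 5.** *The explicit all-marginals problem for chains with at most three states can be solved in time $nv\operatorname{poly}(b,\log(nv))$.*

## 6. An application to on-line recognition

The lower bounds above use high accuracy and local models that vary with time. We now remove both features, at the cost of more states.

Consider a stationary chain with operator $\underline T$, in which each hidden state $X_t$, $t\ge1$, emits a symbol determined by that state. Let $\mathbb I_o$ denote multiplication by the indicator of the states that emit $o$. By [8, Section 6], the posterior lower prevision of $g(X_t)$ given $o_1,\dots,o_t$ is the largest $\mu$ for which
$$\rho_g(\mu)=\underline Q_0\big(\underline T\,\mathbb I_{o_1}\cdots\underline T\,\mathbb I_{o_t}(g-\mu)\big)\ge0.\tag{3}$$
Our models have some zero transition probabilities, but we only use observation sequences with positive lower probability.

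On-line recognition [8, Section 9] asks for the *maximal* states at each time. A state $x$ is maximal if no gamble $\mathbb I_{\{z\}}-\mathbb I_{\{x\}}$ has positive posterior lower prevision.

We prove hardness for an easier task. Given two hidden states $d_0$ and $d_1$, call a time *clear* if one of the following holds:

- the posterior lower probability of $d_1$ is at least $0.99$;
- the posterior upper probability of $d_0$ is at least $0.99$.

A *recogniser* receives the entire sequence $o_1,\dots,o_n$. For each clear time $t$ it must output $t$ together with the case that holds. What it says about other times does not matter.

In the first case $d_1$ is the only maximal state, and in the second $d_0$ is maximal. So computing the maximal states gives a recogniser. So does approximating the posterior lower probabilities of $d_1$ within $0.48$.

**Theorem 6.** *For each $K\ge1$ there is a stationary imprecise hidden Markov model $H_K$, with $O(K^2)$ hidden states including $d_0$ and $d_1$, deterministic emissions and rational polytopes as credal sets, such that the following hold.*

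1. *Under SETH, for every $\delta>0$ and all sufficiently large $K$, no recogniser for $H_K$ runs in time $O(n^{2-\delta})$.*
2. *Fix $K$, and consider a recogniser with read-only random access to the observations and write-only output. Suppose that it uses at most $T$ reads and $S\ge1$ bits of internal state on sequences of length at most $n$. Then, unconditionally, $TS=\Omega(n^{2-2/(K+1)})$.*

For comparison, repeating the algorithm of [8] at constant accuracy takes $O(n^2)$ reads and arithmetic operations, and stores a bounded number of numbers.

## 7. Conclusions

The linear-time algorithm for imprecise Markov trees has, in general, no equally efficient counterpart for all nodes together. Running it once per target is optimal among black-box algorithms from three states onwards. Under SETH, its exponent is optimal among all algorithms from four states onwards. For chains without evidence, neither threshold can be lowered.

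Some questions remain. Theorem 5 does not cover evidence, and we do not know whether three-state filtering with explicit models has a near-linear algorithm. In Theorem 6 the number of states grows as the exponent approaches $2$, and we do not know whether this is necessary at constant accuracy. Finally, our credal sets are built for the purpose. Special families, such as those produced by the imprecise Dirichlet model, may allow more sharing between targets.

## Appendix A. Proofs

### Proof of Proposition 1

We use the recursion of [8, Section 6.2]. One upward pass computes, for each non-root node $c$, the lower and upper probabilities $\underline\pi_c$ and $\overline\pi_c$ of the evidence in its sub-tree, as functions of its mother variable. For a set $C$ of children of a node $s$, let
$$\Psi_{s,C}(h):=\chi_s\Big(\max\{h,0\}\prod_{c\in C}\underline\pi_c+\min\{h,0\}\prod_{c\in C}\overline\pi_c\Big),$$
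where $\chi_s$ is the indicator of the observed value of $X_s$, or $1$ if $s$ is unobserved.

Let $\Phi_s(h)$ be the joint lower prevision of $h(X_s)$ times the indicator of the evidence outside the sub-tree of $s$. For a child $c$ of $s$, with set of siblings $C$, the recursion gives
$$\Phi_c(h)=\Phi_s\big(\Psi_{s,C}(\underline Q_c(h\mid X_s))\big).$$
For a target $t$ with set of children $C$, the posterior lower prevision of $g$ is the largest $\mu$ with $\Phi_t(\Psi_{t,C}(g-\mu))\ge0$.

Since the evidence has positive upper probability, the regular extension $\underline R_s(h):=\max\{\mu\colon\Phi_s(h-\mu)\ge0\}$ is a coherent lower prevision. Moreover, $\Phi_s(h)\ge0$ if and only if $\underline R_s(h)\ge0$. On a binary space, $\underline R_s$ is determined by two numbers, and at the root it is the local model.

Given $\underline R_s$, each of the two numbers for $c$ is the largest $\mu$ with
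$$\underline R_s\big(\Psi_{s,C}(\underline Q_c(\mathbb I_{\{x\}}\mid X_s)-\mu)\big)\ge0,$$
where $C$ is again the set of siblings of $c$. The left-hand side is an explicit function of $\mu$ with boundedly many affine pieces, so this takes $O(1)$ operations. The posteriors are found in the same way. Prefix and suffix products supply all products over siblings in $O(n)$ operations. ∎

### Proof of Theorem 2

Let $N=n/2$, $\Delta=1/(N+1)$, $\theta_i=i\Delta$ and $\varepsilon=\Delta^2/8$. The chain has states $0,1,w$, starts in $w$, and ends with the tail for $\theta_1,\dots,\theta_N$. In each of its first $N$ steps, row $w$ is the convex hull of $p_1,\dots,p_N$, where
$$p_i(1)=\varepsilon\theta_i^2,\qquad p_i(0)=\varepsilon(2\theta_i-\theta_i^2),\qquad p_i(w)=1-2\varepsilon\theta_i.$$
Such a step sends the gamble $(0,1,m)$ to $(0,1,m')$, with
$$m'=m-\varepsilon m^2+\varepsilon\min_i(m-\theta_i)^2.$$
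This map has slopes in $[1-2\varepsilon,1]$ and moves any $m\in[0,1]$ by at most $2\varepsilon$. Since $2\varepsilon N<\Delta/4$, the computation of $y_{N+i}$ keeps $m$ within $\Delta/4$ of $\theta_i$.

Now delete $p_i$ from step $j$ only. In the computation of $y_{N+i}$, this raises the outcome of that step by at least
$$\varepsilon\big((3\Delta/4)^2-(\Delta/4)^2\big)=\varepsilon\Delta^2/2.$$
The remaining steps preserve a fraction at least $(1-2\varepsilon)^N\ge3/4$ of this increase. Hence $y_{N+i}$ rises by at least $3\Delta^4/64>2\cdot2^{-b}$, and no output is correct for both chains.

Run the algorithm on the full chain. Say that an evaluation of $(\underline T_jh)(w)$, $j\le N$, *probes* $(j,i)$ if $i$ is the least index for which $p_i$ attains the minimum. Until $(j,i)$ is probed, all answers agree with those for the chain with $p_i$ deleted from step $j$.

If the algorithm makes at most $q$ evaluations, some pair is probed with probability at most $q/N^2$. The output distributions for the corresponding two chains are then within $q/N^2$ in total variation. Correctness forces $q/N^2\ge1/3$. ∎

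### Proof of Theorem 3

*Encoding.* For binary strings, define intervals by $I(\emptyset)=[0,1]$ and $I(ca)=(2c+I(a))/3$, where $c\in\{0,1\}$. Sort the given strings lexicographically as $a^1,\dots,a^N$. Let $\theta_i$ be the midpoint of $I(a^i)$, an interval of length $3^{-\ell}$. Then $0<\theta_1\le\dots\le\theta_N<1$.

For a map $\pi\colon\{0,\dots,4\}\times\{0,1\}\to\{0,\dots,4\}$, put
$$\varphi_\pi(\sigma):=2\pi(q,c)+3(\sigma-2q)-2c\qquad\text{for }\sigma\in2q+I(c).$$
These ten closed intervals are disjoint. Extend $\varphi_\pi$ by linear interpolation between them, and by constants on the two unbounded intervals. It maps $2q+I(ca)$ onto $2\pi(q,c)+I(a)$.

Let $\varphi_*$ be $0$ on $(-\infty,1]$, $1$ on $[2,\infty)$, and affine in between. For the $j$th program $(\pi_1,\dots,\pi_\ell)$, define
$$f_j:=\varphi_*\circ\varphi_{\pi_\ell}\circ\dots\circ\varphi_{\pi_1}.$$
On the whole of $I(a)$, this function is $1$ if the program accepts $a$, and $0$ otherwise.

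The maps $\varphi_\pi$ and $\varphi_*$ form a fixed finite family. We can therefore use one absolute constant $L$ in Eq. (2), and one bound $v_0$ on the number of extreme points.

*Blocks.* Let $\varepsilon=3^{-\ell}/(24N^2)$ and $\omega=\varepsilon L^{-\ell-1}$. The $j$th block consists of $\ell+3$ operators, listed here in order of application.

1. State $u$ stays where it is. State $w$ moves to $0$ with probability $\varepsilon$, and otherwise stays. This sends $\langle m,0\rangle$ to $\langle(1-\varepsilon)m,\varepsilon m\rangle$.
2. The operators of Eq. (2) for $\varphi_{\pi_1},\dots,\varphi_{\pi_\ell},\varphi_*$ follow, at scales $\varepsilon,\varepsilon/L,\dots,\varepsilon/L^\ell$. The result has the form $\langle m',\omega f_j(m)\rangle$.
3. In version $0$ of the block, both live states move to $w$. In version $1$, both move to $u$.

Version $z$ thus sends $\langle m,0\rangle$ to a gamble $\langle B_j^z(m),0\rangle$, and
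$$B_j^1(m)=B_j^0(m)+\omega f_j(m).\tag{4}$$

Whichever mass functions are selected in a block, the probability of leaving the live states during it is at most $\varepsilon+\varepsilon\sum_{r\ge0}L^{-r}\le3\varepsilon$. So $B_j^z$ is a minimum of affine maps $m\mapsto\lambda m+\lambda'$ with $1-3\varepsilon\le\lambda\le1$ and $0\le\lambda'\le1-\lambda$. It therefore maps $[0,1]$ into itself, moves each point of $[0,1]$ by at most $3\varepsilon$, and has difference quotients in $[1-3\varepsilon,1]$.

*The two chains.* Chain $z$ starts in $w$. It consists of version $z$ of the $N$ blocks, with all their operators placed in reverse order of application, followed by the tail for $\theta_1,\dots,\theta_N$.

Fix $i$. The marginal of chain $z$ after the $i$th step of the tail is $m_N^z$, where $m_0^z=\theta_i$ and $m_j^z=B_j^z(m_{j-1}^z)$. Since $3N\varepsilon<3^{-\ell}/2$, all these numbers lie in $I(a^i)$. By Eq. (4),
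$$m_j^1-m_j^0=\omega f_j(\theta_i)+\lambda_j(m_{j-1}^1-m_{j-1}^0)$$
for some $\lambda_j\in[1-3\varepsilon,1]$. Let $c_i=\sum_jf_j(\theta_i)$ be the required count. Then
$$c_i\ \ge\ \frac{m_N^1-m_N^0}{\omega}\ \ge\ (1-3\varepsilon)^Nc_i\ \ge\ c_i-3N^2\varepsilon\ \ge\ c_i-\frac18.$$

*Positivity and accuracy.* Mix every local mass function, including the initial one, with the uniform distribution, giving the latter weight $\omega/(32(n+1))$. The operators are non-expansive in the supremum norm, so each marginal changes by at most $\omega/32$.

Choose $b=O(\ell+\log N)$ so that $2^{-b}\le\omega/32$ and all parameters fit in $b$ bits. The difference of the two approximate marginals, divided by $\omega$, is within $1/4$ of $c_i$. Rounding recovers $c_i$. ∎

### Proof of Corollary 4

For the first statement, take the constant $c$ that OV provides for $\delta/2$. Use the first list of vectors as strings. For each vector in the second list, use the program that moves permanently to state $1$ when it meets a coordinate in which both vectors equal $1$. An orthogonal pair exists exactly when some count is below $N$. Here $n=O(N\log N)$ and $b=O(\log n)$. An algorithm as in the statement would therefore decide the instance in time $O(N^{2-\delta/2})$, contradicting OV.

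For the other two statements, assume that $\nu$ is even and let $N=2^{\nu/2}$. By formula balancing and Barrington's theorem [3], we can convert $F$ in polynomial time into $\ell=\operatorname{poly}(|F|)$ instructions. Each selects a permutation of $\{0,\dots,4\}$ according to one variable. Their product is a $5$-cycle when $F$ is true, and the identity otherwise.

Split the variables into two halves. An assignment to the first half gives a string, whose $r$th bit is the value read by instruction $r$, or $0$ if that variable lies in the second half. An assignment to the second half gives a program, by substituting its values into the instructions. The program accepts the string exactly when the combined assignment satisfies $F$. So the counts in Theorem 3 add up to the number of satisfying assignments, with $n=2^{\nu/2}\operatorname{poly}(|F|)$ and $b=\operatorname{poly}(|F|)$. This proves the second statement.

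Under the hypothesis of the third, the same reduction decides satisfiability of formulas of any fixed polynomial size in time $O(2^\nu/\nu^{C'})$, for every $C'$. By Williams's theorem [19], in the form used for [1, Corollary 2], such algorithms imply that $\mathsf{NTIME}[2^{O(n)}]$ is not contained in non-uniform $\mathsf{NC}^1$. ∎

### Proof of Theorem 5

We may assume that there are exactly three states. Treat $\underline Q_0$ as one further operator $\underline T_0$ with identical rows, to be processed last.

Whenever we cut a list at a boundary $\tau$, we also introduce $e_\tau$ as an auxiliary gamble. It forms a list of its own, assigned to an adjacent piece. Let $q=O(nv)$ bound the number of gambles ever introduced. There are $O(q)$ cuts and merges, where an insertion counts as a merge. Put
$$\eta=\big(2^{-b}/(4q)\big)^2,\qquad\Lambda=\log_2(1/\eta).$$

The *value* $y(h)$ of a gamble that still awaits $\underline T_t,\dots,\underline T_0$ is the constant $\underline T_0\cdots\underline T_th$. It is unchanged as the gamble moves back through the chain. At each stage, $y$ is non-expansive in the supremum norm, and $y(c+\lambda h)=c+\lambda y(h)$ for $\lambda\ge0$.

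*Storage.* Each list is a balanced tree with the gambles at its leaves. Every node carries its size, a pending stochastic matrix and a reversal bit. Pending data are pushed down when a node is visited. Access by rank, deletion, splitting and concatenation each take $O(\log q)$ node operations.

New gambles are rounded to $p$ bits, and matrix products are rounded to stochastic matrices with $p$-bit entries. One rounding changes any represented gamble by $O(2^{-p})$. We show below that there are $\operatorname{poly}(q,\Lambda)$ node operations, so $p=O(\Lambda)$ keeps every represented gamble within $\eta/100$ of the exact one. In what follows, sectors, brackets and sortedness refer to the exact gambles.

*Comparisons and ties.* To compare $h$ and $h'$, we compute $[h,h']$ within $\eta/2$. If the result exceeds $3\eta/2$ in absolute value, we know the sign of the bracket, and $|[h,h']|\ge\eta$. Otherwise we declare a *tie*, and $|[h,h']|\le2\eta$.

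Suppose that there is a tie, with $r\le r'$. Then
$$(r|\tau-\tau'|)^2\le rr'|\tau-\tau'|\le2\eta.$$
So $h$ is within $\sqrt{2\eta}$ of $c+\lambda h'$, for a suitable $c$ and $\lambda=r/r'\in[0,1]$. If $h$ is constant, take $\lambda=0$.

A linear programme of constant size on the represented gambles, tried with both assignments of roles, therefore finds such a relation with $\lambda\in[0,1]$ and true error at most $2\sqrt\eta$. We record it and delete the gamble that it approximates. During a cut, the boundary gamble has range $1$, so we can and do delete the other gamble.

At the end we read off the values of the surviving gambles, and recover the others in reverse order of deletion. Since every $\lambda$ is at most $1$, the errors at worst add up. Including rounding, their total is at most $3q\sqrt\eta<2^{-b}$.

*Cutting.* To *locate* a gamble $f$ in a sorted list, we use binary search, starting again after any tie. A completed search splits the list into a prefix and a suffix. The last element $l$ of the prefix and the first element $f'$ of the suffix, where they exist, satisfy
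$$[l,f]\ge\eta,\qquad[f,f']\ge\eta.$$
By sortedness, every non-constant gamble in the prefix has a smaller $\tau$ than $f$, and every one in the suffix a larger $\tau$. Constant gambles belong to all pieces. Locating the boundary gambles thus cuts the lists exactly, and every gamble receives a correct matrix.

*Merging.* Let $E$ and $F$ be sorted lists in the same sector. While $F$ is non-empty, we locate its first element in $E$, obtaining a prefix $E^-$ and a suffix $E^+$, and make the *move*
$$(E,F)\longmapsto(E^-F,\ E^+).$$
Both lists remain sorted. If a tie occurs, we perform the deletion and continue with the current lists. The ties divide the merges into $O(q)$ *runs* of consecutive moves in total.

Consider two successive moves in a run, locating $f$ and then $f'$. The first establishes $[f,f']\ge\eta$ and leaves $f$ in $E$. So $f$ belongs to the prefix of the second move. Hence only the first move of a run can have an empty prefix, while an empty suffix ends the merge. Call a move *proper* if neither is empty.

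Let a run contain $k\ge1$ proper moves. Suppose that the $i$th locates $f_i$ between the neighbours $l_i$ and $f_{i+1}$. It replaces the adjacent pair $(l_i,f_{i+1})$ by $(l_i,f_i)$, and changes no other adjacent pair. Put $d_i=\tau(f_i)-\tau(l_i)\in[\eta,1]$. For $i<k$ we have just seen that $\tau(f_i)\le\tau(l_{i+1})$, so
$$\tau(f_{i+1})-\tau(l_i)\ge d_i+d_{i+1}\ge2\sqrt{d_id_{i+1}}.$$
For $i=k$ the left-hand side is at least $d_k$. Since also $r(f_{k+1})\ge\eta$, we get
$$\prod_{i=1}^k\frac{[l_i,f_i]}{[l_i,f_{i+1}]}\le\frac{r(f_1)}{r(f_{k+1})}\,2^{-(k-1)}\sqrt{\frac{d_1}{d_k}}\le2^{-(k-1)}\eta^{-3/2}.\tag{5}$$

*Counting the moves.* Consider the potential
$$\sum\log_2\max\{1,[h,h']/\eta\},$$
where the sum runs over all adjacent pairs in all lists. It starts at zero, and each term lies in $[0,\Lambda]$. Splitting a list or applying a stochastic matrix cannot increase it. A deletion or an improper move increases it by at most $\Lambda$, and there are $O(q)$ of these.

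The numerators in Eq. (5) are at least $\eta$. The proper moves of a run therefore decrease the potential by at least $k-1-\frac32\Lambda$. It follows that there are $O(q\Lambda)$ moves in all.

Each search costs $O(\log^2q)$ node operations on numbers with $O(\Lambda)$ bits, and at most $q$ searches are interrupted by ties. The pieces of an operator are found by computing lower envelopes of lines, in $O(v\log(2v))$ arithmetic operations. This gives the stated running time. ∎

### Proof of Theorem 6

*Instructions.* Let $M=1000K$ and $B=M^2$. We use registers $x_i^+$ and $x_i^-$ for $i=1,\dots,K$, and $O,Y,Z,W,D_0,D_1$. The instructions are:

- $\mathrm{shift}_i^\pm$, which performs $x_i^+\leftarrow B^{\pm1}x_i^+$ and $x_i^-\leftarrow B^{\mp1}x_i^-$;
- for each $i$, the two instructions $Y\leftarrow x_i^++x_i^-$ and $Y\leftarrow\min\{Y,x_i^++x_i^-\}$;
- the four instructions $Z\leftarrow O$, $Z\leftarrow Z+Y$, $W\leftarrow Z$ and $W\leftarrow\min\{W,Z\}$;
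- $\mathrm{skip}$, which makes no assignment;
- $\mathrm{read}$, which adds $MD_1$ to every $x_i^\pm$, and $M^2D_0$ to $O$.

In addition, every instruction ends by setting $D_0$ and $D_1$ to zero. Each instruction $U$ acts on a vector $h$ of register contents as
$$(Uh)(z)=\min_{\psi\in V_{U,z}}\sum_{z'}\psi(z')h(z'),$$
where $V_{U,z}$ is a finite set of non-negative rational vectors.

*The model.* The hidden states are the pairs $(z,U)$ of a register and an instruction, together with an absorbing state $\dagger$. State $(z,U)$ emits $U$, and $\dagger$ emits a symbol of its own. The initial state is $(W,\mathrm{skip})$, and $d_j=(D_j,\mathrm{read})$.

For every choice of vectors $\psi_U\in V_{U,z}$, one for each $U$, form the mass function that gives $\gamma\psi_U(z')$ to $(z',U)$ and the remaining mass to $\dagger$. Here $\gamma>0$ is a fixed rational that is small enough for all choices. The credal set in any state $(z,\cdot)$ is the convex hull of these mass functions.

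For observations $U_1,\dots,U_t$, Eq. (3) becomes
$$\rho_g(\mu)=\gamma^t\,\big(U_1\cdots U_t\,(g(\cdot,U_t)-\mu)\big)(W).\tag{6}$$
The observations are thus executed as instructions, from last to first.

*Storing boxes.* A *box* is a product $J_1\times\dots\times J_K$ of non-empty subsets of $\{0,\dots,R-1\}$. Given a non-empty list of boxes, execute the following routine for each in turn.

1. Set $Z\leftarrow O$.
2. For $i=1,\dots,K$:
   - For $s=0,\dots,R-1$, execute $Y\leftarrow x_i^++x_i^-$ if $s=\min J_i$, execute $Y\leftarrow\min\{Y,x_i^++x_i^-\}$ if $s$ is another element of $J_i$, and skip otherwise. Follow each of these by $\mathrm{shift}_i^-$.
   - Execute $\mathrm{shift}_i^+$ $R$ times, and then $Z\leftarrow Z+Y$.
3. Set $W\leftarrow Z$ for the first box, and $W\leftarrow\min\{W,Z\}$ for the others.

The routine has length $2+K(3R+1)$, and restores the registers $x_i^\pm$. Let $G$ be the union of the boxes. Starting from any contents $h$, the final content of $W$ is
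$$\min_{s\in G}\Big[h(O)+\sum_i\big(B^{-s_i}h(x_i^+)+B^{s_i}h(x_i^-)\big)\Big].\tag{7}$$
The first part of the observation sequence is this list of instructions in reverse order.

*Querying points.* The second part handles a list of points $a\in\{0,\dots,R-1\}^K$. For each point, we append at most $KR$ shifts, so that the net shift of coordinate $i$ within the second part becomes $a_i$. We then append a read.

Consider Eq. (6) at the time of this read. The read is executed first. The earlier reads then have no effect, since $D_0=D_1=0$, and the shifts multiply $x_i^\pm$ by $B^{\pm a_i}$. By Eq. (7),
$$\rho_g(\mu)=\gamma^t\min_{s\in G}\sum_zw_s(z)\big(g(z,\mathrm{read})-\mu\big).$$
With $C_s=\sum_i(B^{a_i-s_i}+B^{s_i-a_i})$, the non-zero weights are
$$w_s(x_i^\pm)=B^{\pm(a_i-s_i)},\qquad w_s(O)=1,\qquad w_s(D_0)=M^2,\qquad w_s(D_1)=MC_s.$$
Taking $g-\mu=1$ shows that the evidence has positive lower probability. The posterior is the lower envelope of the normalised vectors $w_s$, $s\in G$.

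If $s=a$, then $C_s=2K$, and $D_0$ has share
$$\frac{M^2}{M^2+1+2K(M+1)}\ge0.99.$$
If $s\ne a$, then $C_s\ge M^2$, and $D_1$ has share at least $M/(M+3)\ge0.99$. So the time of every read is clear, and a recogniser reports whether $a\in G$. For $N$ boxes and $N$ points, the sequence has length $n=O(NR)$, with $K$ fixed.

*The first statement.* We may assume that $\delta\le1$. Take the constant $c$ that OV provides for $\delta/2$, and let $K\ge4c/\delta$. Pad the vectors with zeros and cut them into $K$ equal parts. This identifies them with points of $\{0,\dots,R-1\}^K$, where $R=O(N^{c/K})$.

The points orthogonal to a given vector form a box. Use the second list for the boxes and the first for the points. Then $n=O(N^{1+\delta/4})$. A recogniser with running time $O(n^{2-\delta})$ would decide the instance in time $O(N^{2-\delta/2})$, including the construction of the sequence. This contradicts OV.

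*The second statement.* We use the method of Borodin and Cook [5], applied as in [14] to listing the elements missing from a sequence.

Let $R$ be large and even, and $N=R^K$. As boxes, take $N$ independent uniformly random singletons, and query all $N$ points of the grid. Each observation depends on at most one singleton. The recogniser must declare every point outside $G$ to be missing. The number of such points has mean $(1/e+o(1))N$ and variance at most $N$, so it is at least $N/4$ with probability at least $1/2$.

Divide the computation into at most $2T/N+1$ stages of at most $N/2$ reads each. Fix an internal state, and run one stage from it. Conditional on the singletons that it inspects, at least $N/2$ others remain independent and uniform. The probability that this stage declares at least $k$ distinct points missing, all correctly, is therefore at most
$$(1-k/N)^{N/2}\le e^{-k/2}.$$

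In particular $T\ge N/2$. Otherwise a single stage, started from the initial state, would give $1/2\le e^{-N/8}$.

Whenever at least $N/4$ points are missing, some stage declares at least $k=N^2/(16T)$ of them. A union bound over the $2^S$ internal states gives $2^Se^{-k/2}\ge1/2$, and hence $T(S+1)\ge N^2/32$. For a given length bound $n$, we can take $R=\Theta(n^{1/(K+1)})$. Therefore $TS=\Omega(n^{2-2/(K+1)})$. ∎
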